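\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Cost of Bayesian Model Choice with Estimated Likelihoods when the Models are Misspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how much simulation is needed to compare latent variable models for a panel of $n$ individuals, without assuming that any of the models is correct. Importance sampling squared does so through marginal likelihoods, at a cost of order $n^2$. For bounded importance weights, we give a formula for the cost of a log Bayes factor at a given accuracy. A self-tuning algorithm attains it on every data set, and it is minimax for every spectrum of the weight covariance matrix, both up to logarithmic factors. We obtain a corresponding result for posterior probabilities. For smooth models such as the mixed logit, the algorithms are nearly optimal on each individual data set among methods that treat the simulator as a black box. Two consequences follow. For regular parametric models, the marginal likelihood requires order $n^2$ draws when the random effects distribution does not fit, yet posterior model probabilities have nearly linear cost under any data distribution, given proposals for the parameters. For the choice of a random effects distribution in a smooth model, the cost per individual is governed by the amount by which the best candidate falls short of the nonparametric maximum log-likelihood.
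\end{abstract}

\section{Introduction}

The likelihood of a panel data model with random effects is a product of $n$ integrals, which usually have to be estimated by simulation. The importance sampling squared (IS$^2$) method of Tran et al.\ (2013) places such estimates inside an importance sampler for the parameters, largely in order to obtain marginal likelihoods for model choice. Its optimal number of particles per individual is proportional to $n$, so each likelihood estimate costs order $n^2$.

This article asks how much of that cost is necessary. The models in a comparison are rarely correct, so our main results make no assumption about how the data arose. Consider two hypotheses, each a model with a value of its parameters. Let $\Gamma$ be the $n\times n$ covariance matrix of the differences between their normalized importance weights, and let $\Delta$ be the sum of its entries. Up to logarithmic factors, the minimax cost of estimating the log Bayes factor to within $t\ge1$ is
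\begin{equation}\label{K}
K(t)=N\Big\{1+\log\det\Big(I+\frac{n\Gamma}{Nt^2}\Big)\Big\},\qquad N=n+\frac{\Delta}{t^2}.
\end{equation}
Our algorithm attains this cost without knowing $\Gamma$. The first factor is necessary on every instance, and not only in the worst case. The second is an effective dimension, which is $n^{o(1)}$ for the logit models studied by Tran et al.\ (2013). The same formula governs posterior probabilities, with $t$ equal to one plus the unknown absolute log posterior odds.

The formula separates marginal likelihood estimation from model choice. When the random effects distribution does not fit, $\Delta$ is of order $n^2$ for the marginal likelihood, and no method based on draws from the simulator improves on the order of IS$^2$. Posterior probabilities of regular models, nested or not, nevertheless cost $O_p(n\log^5n)$. The expensive comparisons are those between models that fit about equally well for different reasons. Even then, the cost is nearly linear for smooth models if the best candidate fits almost as well as an unrestricted random effects distribution.

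Several earlier methods reduce the quadratic cost in particular cases. Likelihood ratios between nearby parameter values can be estimated more cheaply than likelihoods (Geyer and Thompson, 1992; Deligiannidis et al., 2018; Y{\i}ld{\i}r{\i}m et al., 2018). Sharing draws among individuals leads to the variance term $\Delta/N$, which is familiar from simulated maximum likelihood (Lee, 1992; Sung and Geyer, 2007). The closest work is that of Lee et al.\ (2019), whose unbiased likelihood estimator needs only $O(n)$ draws for a correctly specified model. It still makes order $n^2$ weight evaluations, and they show that it needs order $n^2$ draws when all individuals are identical. Our bounds count both draws and evaluations, hold for arbitrary data, and include lower bounds for all adaptive algorithms.

The method combines known devices. Effective dimensions control kernel quadrature (Bach, 2017; Hayakawa et al., 2022; Epperly and Moreno, 2023). There the kernel is given, whereas here it depends on the very integrals being estimated. We learn control variates by sampling individuals in proportion to their squared residuals, as in Deshpande et al.\ (2006), and count them with a determinant argument related to that of Cohen et al.\ (2016). We fit the control variates by the randomized Kaczmarz method (Strohmer and Vershynin, 2009; Zouzias and Freris, 2013). The bias of the logarithm is removed by path sampling (Gelman and Meng, 1998) and inverse sampling (Haldane, 1945). The dependence on posterior odds and the changes of measure follow the literature on best arm identification (Kaufmann et al., 2016; Saad et al., 2023).

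\section{Latent variable models}\label{s:models}

There are $n\ge3$ individuals with observations $y_1,\dots,y_n$, which include any covariates. A simulator produces independent particles $u\sim\mu$, from which every hypothesis constructs its latent variables. Under a hypothesis, individual $i$ has an importance weight $w_i(u)$ and likelihood contribution $p_i=\mu(w_i):=\int w_i\,d\mu$. For example, $w_i(u)=p(y_i|\alpha(u,\theta),\theta)$ when the latent vector $\alpha$ is generated from its model distribution. Importance densities that vary with $i$ are allowed, and unrelated simulators correspond to independent components of $u$.

\begin{assumption}\label{a1}
For every hypothesis and every $i$, $0\le w_i\le1$ and $p_i\ge1/B$, where $B\ge1$ is known.
\end{assumption}

Any known bound on the weights can be scaled to one. Such a bound is available for discrete observations, with the model distribution or a defensive mixture as the importance density.

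For two hypotheses with weights $w_i$ and $w_i'$, define
\[
S=\sum_{i=1}^n\log\frac{p_i}{p_i'},\quad f_i=\frac{w_i}{p_i}-\frac{w_i'}{p_i'},\quad F=\sum_{i=1}^nf_i,\quad \Gamma_{il}=\mu(f_if_l),\quad \Delta=\mu(F^2).
\]
Then $\mu(f_i)=0$, $|F|\le Bn$, $\tr\Gamma\le2Bn$ and $\Delta\le n\tr\Gamma$. The ratio $w_i/p_i$ is the posterior density of individual $i$'s particle relative to $\mu$. Thus $\Delta/n^2$ is the squared distance between the two average posterior densities.

Taking $w_i'\equiv1$ makes $S$ the log-likelihood. In that case $\Delta/n^2$ is the $\chi^2$ divergence of the average posterior from $\mu$, which measures lack of fit. Also, $\tr\Gamma$ is the quantity $\gamma^2$ of Tran et al.\ (2013), and their estimator costs about $n\tr\Gamma$.

An algorithm pays one unit for each draw from $\mu$, one for each weight evaluation, and $n$ for reading the data. It is \emph{reliable} if it reaches the required accuracy with probability at least $0.9$ whenever Assumption~\ref{a1} holds with $2B$ in place of $B$. In the lower bounds, its cost on an instance is the $0.9$ quantile of the amount paid. Constants $c,C>0$ may depend on $B$, on the tolerances $\eps,\eta\in(0,1)$ and on the number $M$ of hypotheses, but not on $n$ or the data.

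\section{Estimating the log Bayes factor}

\subsection{The pooled estimator}

We draw one pool of $N$ particles. Let $\nu$ be its empirical distribution and $\|\cdot\|$ the norm of $L^2(\nu)$. Put
\[
z_i=w_i+w_i',\qquad r_i=\nu(w_i)/\nu(z_i),\qquad d_i=w_i-r_iz_i,
\]
so that $\nu(d_i)=0$ and $|d_i|\le1$. A few individuals are \emph{promoted}, which means that their weights are evaluated on the whole pool. Their functions $d_i$ span a space $V$ of control variates for the others. Suppressing $i$, we use three subroutines, in which $v\in V$ and all draws are fresh.

\begin{itemize}
\item $\mathrm{Ratio}(v,m)$. Draw from $\nu$ until $\sum z(u)\ge m$. Return the point of $[1/(4B),1-1/(4B)]$ nearest to $\sum\{w(u)-v(u)\}/\sum z(u)$.

\item $\mathrm{Fit}(\wt r)$. If $V=\{0\}$, return $0$. Otherwise let $\phi=(\phi_1,\dots,\phi_k)^\top$ be an orthonormal basis of $V$ and set $\beta=0$. Repeat $\lceil k\log n\rceil$ times: draw $u$ with density $|\phi|^2/k$ relative to $\nu$, and set
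\[
\beta\leftarrow\beta+\{w(u)-\wt rz(u)-\beta^\top\phi(u)\}\,\phi(u)/|\phi(u)|^2.
\]
Project $\beta$ onto the unit ball and return $\beta^\top\phi$.

\item $\mathrm{Log}(v,m)$. Set $\wt r=\mathrm{Ratio}(v,m)$. Let $X$ be the average of $w-\wt rz-v$ over $m$ draws from $\nu$. Draw $\tau\sim\mathrm U(0,1)$. Let $Y$ count the trials up to and including the first success, where a trial draws $u\sim\nu$ and succeeds with probability $\tau(1-\wt r)w(u)+(1-\tau)\wt rw'(u)$. Return $\log\{\wt r/(1-\wt r)\}+XY$.
\end{itemize}

Let $A$ be a sufficiently large constant, $t\ge\eps$, $N\ge An$ and $\kappa=n/(Nt^2)\le1$.

\begin{algorithm}[Pooled estimator]\label{alg1}
Draw the pool and set $V=\{0\}$. For $i=1,\dots,n$, let $R_i$ be one plus the number of promotions so far.
\begin{enumerate}
\item Starting from $v=0$, repeat $v\leftarrow\mathrm{Fit}(\mathrm{Ratio}(v,96B))$ for $\lceil\log_2n\rceil$ rounds. Set $\wh r=\mathrm{Ratio}(v,96B)$, and let $e_i$ denote the function $w_i-\wh rz_i-v$.
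\item Set $\wh\lambda_i=\mathrm{Log}(v,m_i)$, where $m_i=\lceil AR_i(N/n)\log n\rceil$.
\item Draw $u$ with density $(1+v^2)/(1+\|v\|^2)$ relative to $\nu$. With probability
\[
\frac{\kappa(1+\|v\|^2)\,e_i(u)^2}{4\{1+v(u)^2\}},
\]
promote $i$ and replace $V$ by the span of $V$ and $d_i$.
\end{enumerate}
Return $\wh S=\sum_i\wh\lambda_i$.
\end{algorithm}

Step 3 is valid because $\|v\|\le1$ and $e_i^2\le2(1+v^2)$. It promotes $i$ with probability $\kappa\|e_i\|^2/4$ after inspecting a single particle.

Let $G$ be the event that $\nu(w_i)\ge p_i/2$ and $\nu(w_i')\ge p_i'/2$ for all $i$. The Chernoff bound gives $\Pr(G^c)\le2ne^{-N/(8B)}$. Write $K(N,t)$ for the first expression in \eqref{K} with $N$ arbitrary. A run that does not terminate counts as having infinite error. All proofs are collected in the Appendix.

\begin{proposition}\label{p1}
Under Assumption~\ref{a1}, Algorithm~\ref{alg1} satisfies
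\begin{itemize}
\item[(i)] $\Pr\{|\wh S-S-\nu(F)|>t/8\}\le1/20$;
\item[(ii)] $\E(\mathrm{cost}\times1_G)\le CK(N,t)\log^2n$.
\end{itemize}
\end{proposition}

\subsection{Selecting the number of particles $N$}

The remaining error $\nu(F)$ has variance $\Delta/N$, and $\Delta$ is unknown. However, the median of $\nu(F)$ is close to zero, so order statistics of replicates give a confidence interval, as in Kuchibhotla et al.\ (2024).

\begin{algorithm}[Self-tuning estimator]\label{alg2}
Start with $N=\lceil An\rceil$ and let $J=4\lceil A\log n\rceil$.
\begin{enumerate}
\item Run Algorithm~\ref{alg1} independently $J$ times. Let $Q^+$ and $Q^-$ be the $(J/4)$th largest and the $(J/4)$th smallest output.
\item If $Q^+-Q^-\le t/2$, return $Q^+$. Otherwise double $N$ and repeat.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t1}
Suppose that Assumption~\ref{a1} holds and $t\ge\eps$. With probability at least $1-\eta$, Algorithm~\ref{alg2} estimates $S$ to within $t$ and costs at most $CK(t)\log^4n$.
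\end{theorem}

Two bounds on \eqref{K} are useful. For $t\ge1$,
\begin{equation}\label{Kb}
K(t)\le n+\frac{2n\tr\Gamma}{t^2},\qquad K(t)\le\Big(n+\frac{\Delta}{t^2}\Big)D,\quad D:=1+\log\det(I+\Gamma).
\end{equation}

\begin{remark}
If a run promotes $R$ individuals, the linear algebra takes $O(1+R)$ operations per weight evaluation on average. The basis is updated by Gram--Schmidt, and the draw in step 3 uses rejection from $|\phi|^2/k$. When the effective dimension is $n^{o(1)}$, running time therefore exceeds our cost by a factor $n^{o(1)}$.
\end{remark}

\subsection{Lower bounds}

The first lower bound also covers integrated parameters. Let the first hypothesis be replaced by a model with weights $w_{i,\theta}$ and prior $\pi$, and set
\begin{equation}\label{comp}
S=\log\frac{\int\prod_ip_{i,\theta}\,\pi(d\theta)}{\prod_ip_i'},\qquad
F=\sum_i\Big\{\int\frac{w_{i,\theta}}{p_{i,\theta}}\,\pi(d\theta|y)-\frac{w_i'}{p_i'}\Big\},\qquad\Delta=\mu(F^2).
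\end{equation}
A point mass prior gives the earlier definitions, and $w_i'\equiv1$ gives the log marginal likelihood.

\begin{theorem}\label{t2}
Consider estimating $S$ to within $t\ge1$.
\begin{itemize}
\item[(i)] On every instance of \eqref{comp} satisfying Assumption~\ref{a1}, every reliable algorithm costs at least $(n+\Delta/t^2)/(46B)$.
\item[(ii)] Let $B\ge4$, $N\ge n$ and $\gamma_1\ge\dots\ge\gamma_n\ge0$ with $\sum_j\gamma_j\le n$. Consider the pairs of hypotheses satisfying Assumption~\ref{a1} for which $\Delta\le t^2N$ and the $j$th largest eigenvalue of $\Gamma$ is at most $\gamma_j$ for all $j$. Put
\[
Q=n+\sum_{j=1}^n\min(N,n\gamma_j/t^2).
\]
Then $K(t)\le CQ\log n$ throughout this class, and every reliable algorithm costs at least $cQ/\log n$ on some member of it. This remains true if the algorithm knows $\mu$ and chooses where to evaluate the weights.
\end{itemize}
\end{theorem}

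By part (i) and \eqref{Kb}, no reliable algorithm improves on Algorithm~\ref{alg2} by more than a factor $CD\log^4n$ on any data set. That statement concerns methods that learn $\mu$ from its draws. Quadrature or quasi-Monte Carlo can do better when $\mu$ is known and the integrands are smooth and of low dimension. Part (ii) shows that they cannot improve on \eqref{K} in general.

\section{Posterior model probabilities}\label{s:choice}

Now take $M\ge2$ hypotheses, with log-likelihoods $\ell_j$ and positive prior weights $\pi_j$ summing to one. Put $a_j=\log\pi_j+\ell_j$, and let $W_j\propto e^{a_j}$ be the posterior weights.

This includes the outer stage of IS$^2$. Draw equally many parameter values from a proposal $g_{\rm IS}$ for each model, and let $\pi_j$ be proportional to the prior model probability times $p(\theta_j)/g_{\rm IS}(\theta_j)$. The $W_j$ are then the importance weights that exact likelihoods would give. Suppose the ratios of posterior to proposal have bounded variance. By Chebyshev's inequality, an $M$ that does not depend on $n$ makes the sums of the $W_j$ within models accurate to $\eps$ for the posterior model probabilities, with probability $1-\eta$.

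\begin{algorithm}[Model choice]\label{alg3}
Run the following comparison for all pairs $\{j,l\}$, advancing each by one unit of cost in turn.
\begin{enumerate}
\item For $t=2^k\eps/4$, with $k$ decreasing from $\lceil\log_2(4n/\eps)\rceil$ to $0$, use Algorithm~\ref{alg2} to obtain an estimate $\wh a_{jl}=-\wh a_{lj}$ of $a_j-a_l$ to within $t$.
\item As soon as $|\wh a_{jl}|\ge t+\log(2M/\eps)$, end the comparison and say that the hypothesis with the smaller estimate loses it.
\end{enumerate}
Stop when some $l$ has completed all its comparisons and lost none. Set $\wh W_j=0$ if $j$ lost to $l$, and $\wh W_j\propto\exp(\wh a_{jl})$ otherwise, with $\wh a_{ll}=0$.
\end{algorithm}

Let $*$ be an index maximizing $a_j$, and let $g_j=a_*-a_j$. Subscripts $j*$ indicate quantities computed for that pair.

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} holds.
\begin{itemize}
\item[(i)] With probability at least $1-\eta$, $\wh W$ is within $\eps$ of $W$ in total variation, and Algorithm~\ref{alg3} costs at most $C\max_jK_{j*}(1+g_j)\log^5n$.
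\item[(ii)] If $\eps<1/(4M)$, then on every instance each reliable algorithm for this task costs at least $cH$, where
\[
H=n+\max_j\frac{\Delta_{j*}}{(1+g_j)^2}.
\]
\end{itemize}
\end{theorem}

The optimal cost on each data set is thus $H$, up to a factor $C\max_jD_{j*}\log^5n$.

\section{Applications}

\subsection{Misspecified parametric models}

Let the individuals be an i.i.d.\ sample from an arbitrary distribution $P$. Regard the finitely many candidate models as subsets of a family $w_\theta(y,u)$, with $p_\theta(y)=\mu\{w_\theta(y,\cdot)\}$. Unrelated models may occupy separated parts of the parameter space. The $M$ hypotheses are outer draws as in section~\ref{s:choice}.

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds for all $\theta$ and $y$, and $\theta\mapsto w_\theta(y,\cdot)$ is Lipschitz into $L^2(\mu)$, uniformly in $y$. Each model $k$ has a point $\theta_k^\circ$ such that:
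\begin{itemize}
\item[(i)] its posterior concentrates at $\theta_k^\circ$, and its draws satisfy $\theta_j-\theta_k^\circ=O_p(n^{-1/2})$ and $a_j-\sum_i\log p_{\theta_k^\circ}(y_i)=o_p(n^{1/2})$;
\item[(ii)] if $\theta_k^\circ\ne\theta_l^\circ$, then $P\{p_{\theta_k^\circ}(y)\ne p_{\theta_l^\circ}(y)\}>0$.
\end{itemize}
\end{assumption}

Condition (i) is the usual behaviour of a regular model near its pseudo-true value (Kleijn and van der Vaart, 2012), where the last difference is $O_p(\log n)$. Condition (ii) is identifiability. Define
\[
\delta_k^2=\int\Big\{\E_P\frac{w_{\theta_k^\circ}(y,u)}{p_{\theta_k^\circ}(y)}-1\Big\}^2\mu(du).
\]
When latent variables are generated from the model, $\delta_k$ vanishes exactly when their posteriors average to their assumed distribution.

\begin{theorem}\label{t4}
Suppose that Assumption~\ref{a2} holds.
\begin{itemize}
\item[(i)] The cost bound in Theorem~\ref{t3}(i) is $O_p(n\log^5n)$.
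\item[(ii)] If $\delta_k>0$, then with probability tending to one, every reliable algorithm for the log marginal likelihood of model $k$ to within one costs at least $c\delta_k^2n^2$.
\end{itemize}
\end{theorem}

Part (i) is a computational counterpart of the dichotomy of Vuong (1989). Either two models have the same limit, and their simulation errors cancel, or their log Bayes factor is at least of order $\sqrt n$, and a rough estimate is enough.

\subsection{The mixed logit and generalized multinomial logit models}

Quite different random effects distributions can fit a data set almost equally well. The first bound in \eqref{Kb} is then quadratic. To treat this case, let the hypotheses share a conditional density, so that $w_{ij}(u)=p(y_i|\alpha_j(u))$, where the maps $\alpha_j$ into $\mathbb R^q$ are arbitrary. Define
\[
\Lambda=\sup_{\chi}\sum_{i=1}^n\log\int p(y_i|\alpha)\,\chi(d\alpha)-a_*,
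\]
where $\chi$ ranges over all distributions. This is the shortfall of the best candidate, including its prior weight, from the nonparametric maximum likelihood fit (Lindsay, 1983).

\begin{theorem}\label{t5}
Suppose that Assumption~\ref{a1} holds.
\begin{itemize}
\item[(i)] For every data set, $H\le CBn(1+\Lambda)$.
\item[(ii)] Suppose the functions $p(y_i|\cdot)$ extend analytically, with a common bound, to a fixed strip $\max_l|\mathrm{Im}\,\alpha_l|\le b$. Let $\rho_n\ge1$ satisfy $\mu(|\alpha_j|>\rho_n)\le1/n$ for all $j$. Then $D_{j*}=O\{\rho_n^q(\log n)^{q+1}\}$.
\end{itemize}
\end{theorem}

Both the mixed logit model and the generalized multinomial logit model of Fiebig et al.\ (2010) have this form. Suppose the covariates, parameters and numbers of choice occasions are bounded. Assumption~\ref{a1} then holds. A logit probability has modulus at most 2 when all utilities have imaginary parts in $[-\pi/3,\pi/3]$, which gives the strip. Normal tastes with a lognormal scale give $\rho_n=\exp\{O(\sqrt{\log n})\}$. Algorithm~\ref{alg3} therefore costs
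\[
n^{1+o(1)}(1+\Lambda)
\]
on every data set, with no condition on identifiability or on the validity of the logit form.

\begin{remark}
The factor $1+\Lambda$ cannot be improved in general. Let $y_i=\pm1$ and $p(y|\alpha)=(1+y\alpha)/2$ for $|\alpha|\le1$. Give equal prior weight to $\alpha=u_1/2$ and $\alpha=u_2/2$, where $u_1,u_2$ are independent fair signs. Then $g_j=0$, $\Delta=n^2\bar y^2/2$ and $\Lambda\le n\bar y^2+\log2$. By Theorem~\ref{t3}(ii), the cost is at least $cn(1+\Lambda)$ for every $\bar y$.
\end{remark}

\section{Conclusions}

The simulation needed to compare latent variable models depends on the distance between their average latent posteriors, on an effective dimension, and on the posterior odds. Under misspecification the quadratic cost of IS$^2$ is of the right order for a marginal likelihood, but model choice is usually much cheaper.

The results assume bounded weights and take the parameter proposals as given. They guarantee finite sample accuracy rather than an unbiased likelihood estimate. We have not optimized the logarithmic factors or the constants, which grow polynomially in $B$, and we make no claim of a gain for small panels.

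\appendix
\section{Proofs}

We use $y-y^2\le\log(1+y)\le y$ for $y\ge-1/2$. For positive semidefinite $X$ and $Y$, we use the concavity of $X\mapsto\log\det(I+X)$ and its consequence
\begin{equation}\label{ld}
\log\det(I+X+Y)\le\log\det(I+X)+\tr Y.
\end{equation}

\begin{lemma}\label{l1}
Condition on a pool in $G$ and on the processing of the individuals before $i$. Let $\rho_i=\dist^2(d_i,V)$.
\begin{itemize}
\item[(i)] $\E\|e_i\|^2\le30\rho_i+15/n$.
\item[(ii)] Given also step 1, $\wh\lambda_i$ has mean $\lambda_i=\log\{\nu(w_i)/\nu(w_i')\}$ and variance at most $C_0\|e_i\|^2/m_i$, where $C_0$ depends only on $B$.
\item[(iii)] Steps 1 and 2 have expected cost at most $C(R_i\log^2n+m_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
On $G$ we have $\nu(z)\ge1/B$ and $r\in[1/(4B),1-1/(4B)]$. For $m\ge2$, Wald's identity shows that $\mathrm{Ratio}(v,m)$ takes at most $B(m+2)\le2Bm$ draws on average. Its error before truncation is $\sum(d-v)/\sum z$, and $\nu(d-v)=0$. Wald's second identity gives
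\begin{equation}\label{ratio}
\E(\wt r-r)^2\le2B\|d-v\|^2/m.
\end{equation}

Next consider $\mathrm{Fit}(\wt r)$, and put $\delta=\wt r-r$. Write $w-\wt rz=d-\delta z=\beta_*^\top\phi+\psi$ with $\psi\perp V$. Then $|\beta_*|\le1$ and $\|\psi\|^2\le2\rho_i+8\delta^2$. One update replaces $\beta-\beta_*$ by
\[
\Big(I-\frac{\phi\phi^\top}{|\phi|^2}\Big)(\beta-\beta_*)+\frac{\psi\phi}{|\phi|^2}.
\]
The two terms are orthogonal, so the expected squared length is at most $(1-1/k)|\beta-\beta_*|^2+\|\psi\|^2/k$. After all the updates, $\E|\beta-\beta_*|^2\le1/n+\|\psi\|^2$.

The coefficient vector of the projection of $d$ on $V$ lies in the unit ball and is within $2|\delta|$ of $\beta_*$. The output of Fit therefore satisfies
\[
\E\|d-v\|^2\le\rho_i+2(1/n+2\rho_i+8\delta^2)+8\delta^2=5\rho_i+24\delta^2+2/n.
\]
This also holds when $V=\{0\}$. By \eqref{ratio} with $m=96B$, each round of step 1 takes $x=\E\|d-v\|^2$ to at most $x/2+5\rho_i+2/n$. Initially $x\le1$, so finally $x\le10\rho_i+5/n$. Since $e=d-v-(\wh r-r)z$, \eqref{ratio} gives $\E\|e\|^2\le3x$. This proves (i).

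For (ii), note that $\nu(e)=-(\wh r-r)\nu(z)$. Hence $|\wh r-r|\le B\|e\|$ and
\begin{equation}\label{rev}
\|d-v\|\le3B\|e\|.
\end{equation}
Condition on the value $\wt r=r+\delta$ obtained in Log. Put $b=(1-\wt r)\nu(w)$ and $b'=\wt r\nu(w')$, both at least $1/(8B^2)$. The variables $X$ and $Y$ are independent, with
\[
\E X=b-b',\qquad\E Y=\int_0^1\frac{d\tau}{\tau b+(1-\tau)b'},\qquad\E Y^2\le128B^4.
\]
Thus $\E XY=\log(b/b')$, and $\wh\lambda$ has mean $\lambda=\log\{r/(1-r)\}$. Since $b-b'=-\delta\nu(z)$,
\[
\E X^2\le4\delta^2+(2\|d-v\|^2+8\delta^2)/m.
\]
Also $|\log\{\wt r/(1-\wt r)\}-\lambda|\le8B|\delta|$. Averaging over $\wt r$ with \eqref{ratio}, and then using \eqref{rev}, gives the variance bound. Part (iii) follows from $\dim V\le R_i$ and the expected waiting times above.
\end{proof}

\begin{lemma}\label{l2}
The total number $R$ of promotions satisfies $\E(R1_G)\le C\{1+\log\det(I+\kappa\Gamma)\}$.
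\end{lemma}

\begin{proof}
Fix a pool in $G$. Let $P_i$ be the projection onto $V^\perp$ just before individual $i$, and define
\[
\Psi_i=\det\Big(I+8\kappa\sum_{l\ge i}P_id_l\otimes P_id_l\Big).
\]
Then $\Psi_{n+1}=1$ and $\Psi_1=\det(I+8\kappa\Gamma^\nu)$, where $\Gamma^\nu_{il}=\nu(d_id_l)$. Let $q_i$ be the probability of promoting $i$ given the past, and let $\bar q_i=\min(q_i,8\kappa\rho_i)$. Lemma~\ref{l1}(i) gives $q_i\le\bar q_i+4/n$.

Suppose $\rho_i>0$. On $V^\perp$, let $T=I+8\kappa\sum_{l>i}P_id_l\otimes P_id_l$. Put $\xi=P_id_i/\sqrt{\rho_i}$ and $x=\langle\xi,T^{-1}\xi\rangle\in(0,1]$. The determinant lemma gives $\Psi_i=(1+8\kappa\rho_ix)\det T$. Without promotion, $\Psi_{i+1}=\det T$. With promotion, $\Psi_{i+1}$ is the determinant of $T$ compressed to $\xi^\perp$, which equals $x\det T$ by Cramer's rule. The expected decrease of $\log\Psi$ is therefore
\[
\log(1+8\kappa\rho_ix)+q_i\log(1/x)\ge\bar q_i\{\log(1+x)+\log(1/x)\}\ge\bar q_i\log2.
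\]
If $\rho_i=0$, both the decrease and $\bar q_i$ vanish. Summing over $i$ gives $\E(R\,|\,\text{pool})\le4+\log_2\Psi_1$.

It remains to compare $\Gamma^\nu$ with $\Gamma$. Let $d_i^\circ=f_ip_ip_i'/(p_i+p_i')$. The multiplier of $f_i$ is at most $1/2$, $|d_i^\circ|\le1$, and $d_i=d_i^\circ-z_i\nu(d_i^\circ)/\nu(z_i)$. Let $X$ and $Y$ be the Gram matrices in $L^2(\nu)$ of these two terms. Then $\Gamma^\nu\preceq2X+2Y$ and $\E(1_G\tr Y)\le4B^2n/N$. By \eqref{ld} and Jensen's inequality,
\[
\E(1_G\log\Psi_1)\le\log\det(I+16\kappa\E X)+C\le\log\det(I+4\kappa\Gamma)+C.
\]
Finally, $\log\det(I+4\kappa\Gamma)\le4\log\det(I+\kappa\Gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Given a pool in $G$, the errors $\wh\lambda_i-\lambda_i$ are martingale differences. Successive promotions have $R_i=1,2,\dots$, so
\[
\frac\kappa4\,\E\sum_i\frac{\|e_i\|^2}{R_i}=\E\sum_i\frac{1\{i\text{ is promoted}\}}{R_i}\le1+\log n\le2\log n.
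\]
By Lemma~\ref{l1}(ii) and the definitions of $m_i$ and $\kappa$, $\E(\wh S-\sum_i\lambda_i)^2\le8C_0t^2/A$. On $G$ we also have
\[
\Big|\sum_i\lambda_i-S-\nu(F)\Big|\le\sum_i\Big\{\Big(\frac{\nu(w_i)}{p_i}-1\Big)^2+\Big(\frac{\nu(w_i')}{p_i'}-1\Big)^2\Big\}.
\]
The right side has mean at most $2Bn/N\le2B/A$. Markov's inequality and the bound on $\Pr(G^c)$ give (i) for large $A$.

The pool costs $N$ and each promotion costs $2N$. Part (ii) now follows from Lemmas~\ref{l1}(iii) and~\ref{l2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\sigma^2=\Delta/N$. We first show that $\Pr\{\nu(F)\ge-t/8\}\ge0.4$. If $\sigma\le t/16$, this follows from Chebyshev's inequality. Otherwise, since $|F|\le Bn$, the Berry--Esseen theorem gives
\[
|\Pr\{\nu(F)\ge0\}-\tfrac12|\le\frac{Bn}{N\sigma}\le\frac{16B}{At}\le0.1.
\]
By Proposition~\ref{p1}(i) and Chebyshev's inequality,
\[
\Pr(\wh S\ge S-t/4)\ge0.35,\qquad\Pr(\wh S>S+t/8+4\sigma)\le0.15.
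\]
The mirror image bounds hold too. By Hoeffding's inequality, except with probability $4e^{-J/50}$,
\begin{equation}\label{quart}
-t/4\le Q^+-S\le t/8+4\sigma,\qquad-t/4\le S-Q^-\le t/8+4\sigma.
\end{equation}
Under \eqref{quart}, stopping gives an error of at most $3t/4$, and the algorithm does stop if $N\ge1024\Delta/t^2$. That size is reached within $C\log n$ stages, because $\Delta\le B^2n^2$.

Let $\Omega$ be the event that \eqref{quart} holds at all these stages and that all their pools lie in $G$. For any $\eta'>0$, a large enough $A$ gives $\Pr(\Omega^c)\le\eta'/n$. The function $K(N,t)$ increases in $N$, and $K(xN,t)\le xK(N,t)$ for $x\ge1$. Since $N\le C(n+\Delta/t^2)$ at these stages, Proposition~\ref{p1}(ii) gives
\begin{equation}\label{ecost}
\E(\mathrm{cost}\times1_\Omega)\le CK(t)\log^4n.
\end{equation}
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l3}
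In the setting of \eqref{comp}, let $0\le h\le1/(2Bn)$ and $d\wt\mu=(1+hF)\,d\mu$. Replacing $\mu$ by $\wt\mu$ preserves Assumption~\ref{a1} with constant $2B$ and increases $S$ by at least $h\Delta/2$. Moreover, $\mathrm{KL}(\mu\|\wt\mu)\le h^2\Delta$.
\end{lemma}

\begin{proof}
We have $|hF|\le1/2$ and $\mu(F)=0$, which give the first and last claims. A contribution $p=\mu(w)$ is multiplied by $1+x$, where $x=h\mu(Fw/p)\ge-1/2$ and $x^2\le h^2\Delta B$. In the numerator of \eqref{comp}, apply Jensen's inequality under the posterior and $\log(1+x)\ge x-x^2$. In the denominator, apply $\log(1+x)\le x$. The increase in $S$ is at least $h\mu(F^2)-nh^2\Delta B\ge h\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(i) Let $T\ge n$ be the cost. Let $x\ge1$ be such that no answer remains correct when $S$ increases by $x$ or more; here $x=3t$.

If $\Delta\ge4Bnx$, apply Lemma~\ref{l3} with $h=2x/\Delta$. Consider the event that the algorithm pays at most $T$ and gives an answer correct for $\mu$. It has probability at least $0.8$ under $\mu$ and at most $0.1$ under $\wt\mu$, and it depends on at most $T$ draws. Pinsker's inequality gives $4Tx^2/\Delta\ge0.98$. If instead $\Delta<4Bnx$, use $T\ge n$. In both cases
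\begin{equation}\label{low}
T\ge\max\{n,\Delta/(5Bx^2)\},
\end{equation}
which proves (i).

(ii) Since $\Delta\le n\gamma_1$, the number $N'=n+\Delta/t^2$ is at most $\min(2N,Q)$. The bound on $K(t)$ follows from
\[
N'\log\{1+n\gamma_j/(N't^2)\}\le\min\{n\gamma_j/t^2,\;2N\log(1+n)\}.
\]
For the lower bound, choose $d$ to maximize $Q_d=d\min(N,n\gamma_d/t^2)$. Then $Q\le n+(1+\log n)Q_d$. It suffices to show that the cost is at least $cQ_d$, and we may assume $Q_d\ge800$. Put
\[
s^2=\frac{t^2Q_d}{8n^2}\le\frac18,\qquad b_1=\frac{5t}{ns},\qquad\text{so that }b_1^2=\frac{200}{Q_d}\le\frac14.
\]
Divide the individuals into $d$ groups of size at most $2n/d$. Let $\mu$ be uniform on $\{1,\dots,L\}$ and let $w_i'\equiv1$. For $i$ in group $l$, set $w_i(u)=(1+s\xi_{lu})/2$. The $\xi_{lu}$ are independent signs with common mean $b\in\{0,b_1\}$.

Every $p_i$ is at least $1/4$, and $\Gamma$ has rank at most $d$. As $L\to\infty$, $\Gamma$ converges in probability to a block diagonal matrix whose eigenvalues are at most
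\[
2ns^2/d=\tfrac14\min(t^2N/n,\gamma_d).
\]
As $\Delta$ is at most $n$ times the largest eigenvalue, the instance lies in the class with probability tending to one. Also $S\to n\log\{(1+sb)/2\}$, and the two limits differ by $n\log(1+5t/n)>3t$.

A reliable algorithm with cost at most $T$ on the class thus distinguishes the two values of $b$ with advantage $0.7-o(1)$, after seeing at most $T$ signs. Each new sign contributes divergence $-\frac12\log(1-b_1^2)\le b_1^2$, however it is selected. Pinsker's inequality gives $T\ge0.98\,Q_d/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) There are at most $C\log n$ possible calls to Algorithm~\ref{alg2}. For large $A$, all their events $\Omega$ hold with probability at least $1-\eta/2$. Work on this intersection.

A hypothesis that loses has $W_j\le\eps/(2M)$, so the discarded mass is at most $\eps/2$. Each retained $\wh a_{jl}$ has error at most $\eps/4$, which adds at most $1-e^{-\eps/2}\le\eps/2$ in total variation.

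The hypothesis $*$ never loses, so the algorithm stops no later than the completion of its comparisons. The comparison of $j$ with $*$ ends by the first $t$ with $g_j\ge2t+\log(2M/\eps)$. It therefore uses only values $t\ge c\min(n,1+g_j)$. The function $K$ is nonincreasing, $K(t/x)\le x^2K(t)$ for $x\ge1$, and $K(n)\le Cn$ by \eqref{Kb}. Summing \eqref{ecost} bounds the expected cost of this comparison, on the intersection, by $CK_{j*}(1+g_j)\log^5n$. Interleaving multiplies the cost by at most $M^2$, and Markov's inequality gives the result.

(ii) Fix $j\ne*$ and let $x=g_j+\log(2M)$. Initially $W_*\ge1/M$. Any change of $\mu$ that raises $a_j-a_*$ by at least $x$ makes $W_*\le1/(2M)$. Since $\eps<1/(4M)$, no answer is correct for both instances. The argument for \eqref{low} applies to the pair $(j,*)$, and $x\le C(1+g_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
The normalized weights $w_\theta/p_\theta$ are bounded and Lipschitz into $L^2(\mu)$.

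(i) If two draws have the same limit, their matrix has $\tr\Gamma=O(n|\theta_j-\theta_l|^2)=O_p(1)$. If their limits differ, then $a_j-a_l=\sum_i\zeta_i+o_p(\sqrt n)$, where the $\zeta_i$ are i.i.d., bounded and not almost surely zero. The law of large numbers if $\E\zeta_i\ne0$, and the central limit theorem otherwise, give $n/(1+|a_j-a_l|)^2=O_p(1)$. Since $\tr\Gamma\le2Bn$, in both cases $\tr\Gamma/(1+|a_j-a_l|)^2=O_p(1)$. Apply the first bound in \eqref{Kb} to the finitely many pairs.

(ii) Take $w_i'\equiv1$ in \eqref{comp}. By posterior concentration, $F/n$ differs from $n^{-1}\sum_i(w_{i,\theta_k^\circ}/p_{i,\theta_k^\circ}-1)$ by $o_p(1)$ in $L^2(\mu)$. The law of large numbers in $L^2(\mu)$ gives $\Delta/n^2\to\delta_k^2$ in probability. Now apply Theorem~\ref{t2}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
(i) Let $\Delta_j$ refer to hypothesis $j$ against $w_i'\equiv1$. Lemma~\ref{l3} with $h=1/(2Bn)$ produces a distribution of $\alpha$ whose log-likelihood is at least $\ell_j+\Delta_j/(4Bn)$. Since $\ell_j\ge a_j$, it follows that $\Delta_j\le4Bn(\Lambda+g_j)$. Hence
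\[
\Delta_{j*}\le2\Delta_j+2\Delta_*\le8Bn(2\Lambda+g_j),
\]
and dividing by $(1+g_j)^2$ gives the claim.

(ii) Cover $[-\rho_n,\rho_n]^q$ by $O(\rho_n^q)$ disjoint cubes of side $b/q$. By Cauchy's estimates, the Taylor polynomial of degree $\lceil\log_2n\rceil$ at the centre of a cube approximates $p(y_i|\cdot)$ on that cube to $O(1/n)$. Approximate by zero outside the cubes.

Composing these piecewise polynomials with $\alpha_j$ and with $\alpha_*$ gives a subspace $U\subset L^2(\mu)$ of dimension $O\{(\rho_n\log n)^q\}$, with $\dist^2(f_i,U)=O(1/n)$ for every $i$. Split $\Gamma$ into the Gram matrices of the components in $U$ and in $U^\perp$. By \eqref{ld},
\[
\log\det(I+\Gamma)\le\dim U\,\log(1+2Bn)+O(1).\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18(21):1--38.
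\item Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. In \emph{APPROX/RANDOM}.
\item Deligiannidis, G., Doucet, A., and Pitt, M. K. (2018). The correlated pseudomarginal method. \emph{Journal of the Royal Statistical Society B}, 80:839--870.
\item Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247.
\item Epperly, E. N. and Moreno, E. (2023). Kernel quadrature with randomly pivoted Cholesky. arXiv:2306.03955.
\item Fiebig, D. G., Keane, M. P., Louviere, J., and Wasi, N. (2010). The generalized multinomial logit model: accounting for scale and coefficient heterogeneity. \emph{Marketing Science}, 29:393--421.
\item Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 13:163--185.
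\item Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. \emph{Journal of the Royal Statistical Society B}, 54:657--699.
\item Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika}, 33:222--225.
\item Hayakawa, S., Oberhauser, H., and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. In \emph{NeurIPS}. arXiv:2107.09597.
\item Kaufmann, E., Capp\'e, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1):1--42.
\item Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electronic Journal of Statistics}, 6:354--381.
\item Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society B}, 86:586--622.
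\item Lee, A., Tiberi, S., and Zanella, G. (2019). Unbiased approximations of products of expectations. \emph{Biometrika}, 106:708--715. arXiv:1709.01002.
\item Lee, L.-F. (1992). On efficiency of methods of simulated moments and maximum simulated likelihood estimation of discrete response models. \emph{Econometric Theory}, 8:518--552.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11:86--94.
\item Saad, E. M., Blanchard, G., and Verzelen, N. (2023). Covariance-adaptive best arm identification. In \emph{NeurIPS}.
\item Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15:262--278.
\item Sung, Y. J. and Geyer, C. J. (2007). Monte Carlo likelihood inference for missing data models. \emph{Annals of Statistics}, 35:990--1011.
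\item Tran, M.-N., Scharth, M., Pitt, M. K., and Kohn, R. (2013). Importance sampling squared for Bayesian inference and model choice with estimated likelihoods. arXiv:1309.3339.
\item Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica}, 57:307--333.
\item Y{\i}ld{\i}r{\i}m, S., Andrieu, C., and Doucet, A. (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\item Zouzias, A. and Freris, N. M. (2013). Randomized extended Kaczmarz for solving least squares. \emph{SIAM Journal on Matrix Analysis and Applications}, 34:773--793.
\end{list}

\end{document}
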